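# Distribution-Free Learning of Stable Mean Field Games in Hilbert Spaces: The Role of Matrix Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural operator trained on $N$ solved mean field games (MFGs) is meant to solve the other games in the same family. For linear-quadratic (LQ) games in Hilbert spaces, the known guarantee needs a short horizon and exponentially decaying random rules, and its error bound decays more slowly than any power of $N$. We prove algebraic rates that hold for every distribution on a family of stable games, with no spectral decay, no compactness and no dependence on dimension. The rules vary over an ellipsoid $\{\sum_i z_ia_i:|z|\le1\}$ of operators, which enters only through its matrix variance $\nu^2=\max(\|\sum a_i^*a_i\|,\|\sum a_ia_i^*\|)$.

For LQ games with stability constant $\kappa$, on any horizon, one pass of gradient descent on exact data has error $O(N^{-\gamma})$. Here $\gamma=1/2$ when $\kappa\nu$ is small, and $\gamma$ is of order $1/(\kappa\nu)$ otherwise. Both regimes are optimal, and on a full Hilbert–Schmidt ball of rules no distribution-free rate exists. The same network learns, at an algebraic rate, nonlinear games with quadratic control cost, bounded coefficients, controls acting through the noise, and an analytic monotone cost coupling. This follows from a general theorem on learning holomorphic maps on C\*-algebras, proved with the noncommutative Grothendieck inequality.

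## 1. Introduction

Mean field games [25] describe equilibria of large populations of interacting agents. Delays, memory and spatially distributed states lead to games in Hilbert spaces, whose LQ theory is developed in [2, 3, 4]. The coefficients of such a game, its *rules*, are rarely known exactly. One therefore wants the equilibrium for a whole family of rules at once.

Firoozi, Kratsios and Yang [1] proposed learning this *rules-to-equilibrium operator* with a neural operator. They let the rules vary in a Hilbert–Schmidt ball and prove Lipschitz stability on short horizons. For rules with independent coordinates decaying like $e^{-ri}$, they obtain a statistical error of order $e^{-\sqrt{2r\log N}}$. Guarantees for finite-state games appear in [5]. It remained open whether infinite-dimensional games can be learned from polynomially many samples under an arbitrary distribution, as PAC learning classically asks.

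General operator learning theory does not settle this. Lipschitz regularity never gives an algebraic rate in infinite dimensions [6]. Holomorphy does, when the input coordinates are summable and follow prescribed product laws [7, 8, 9, 10]. Li and Zhang [11] show that holomorphic maps nearly preserve algebraic decay of Kolmogorov widths, which requires a compact input set. Closest in method is [12], where inverses of affine operator families are placed in Szegő kernel spaces over a finite-dimensional cube. None of these results covers even the diagonal operators in a Hilbert–Schmidt ball, a set whose widths do not tend to zero.

**Contributions.** We show that the relevant size of a family of rules is its *matrix variance*.

- Stable LQ games are learnable at an algebraic rate under every distribution on a family of finite matrix variance (Theorem 3.1). The horizon is arbitrary and monotonicity is not assumed.
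- The exponent has the optimal order, and the full Hilbert–Schmidt ball admits no distribution-free rate (Theorem 3.3).
- Algebraic, dimension-free rates also hold for a class of nonlinear, path-dependent, monotone games (Theorem 3.4).

The learner knows neither the reference game nor the distribution. Unlike [1], we analyse one explicit training algorithm, and the encoder and decoder are built from the data.

**Technical Contributions.** We prove that bounded holomorphic maps from a C\*-algebra to a Hilbert space are learnable on ellipsoids of finite matrix variance (Theorem 3.5). Up to a logarithmic gap, this hypothesis is necessary for the rate $N^{-1/2}$, even for linear maps (Proposition 3.7). For the nonlinear games we prove holomorphy with a dimension-free radius on every horizon (Theorem 3.6).

Several tools are borrowed. Matrix variance is the basic parameter of matrix concentration [13]. Our kernel, and the use of polynomial approximation inside its Hilbert space, come from [14]. The gradient descent estimate is of the type in [15], and our power series norm is familiar from [16]. We iterate the Pisier–Haagerup inequality [17, 18] in the way [19] iterates its commutative version. The logarithmic change of variable follows [20]. The nonlinear games use the weak formulation [21] and BMO methods for backward equations [22, 23, 24].

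**Organization of Paper.** Section 2 defines the games and the learner, and Section 3 states the results. Section 4 proves the regularity estimates. Section 5 proves the upper and lower sample-complexity bounds.

## 2. Preliminaries

Fix $T>0$, separable real Hilbert spaces $H,U,V$, and a cylindrical Wiener process $W$ on $V$. A $Q$-Wiener process is covered by absorbing $Q^{1/2}$ into the coefficients. We write $\mathcal M^2(U)$ for the square-integrable progressive $U$-valued processes on $[0,T]$, $H_2$ for the Hilbert–Schmidt operators $V\to H$, and $\mathbb B$ for the closed unit ball of real $\ell^2$.

### 2.1 Infinite-Dimensional LQ MFGs

In the model of [1, 2], an agent facing the mean field $\bar x$ has state

$$dx=\big((A^\dagger+A)x+Bu+F_1\bar x\big)dt+\big(Dx+Eu+F_2\bar x+\sigma\big)dW,\qquad x(0)=\xi,$$

and minimizes over $u\in\mathcal M^2(U)$ the cost

$$\mathbb E\int_0^T\Big(\|M^{1/2}(x-\widehat F_1\bar x)\|^2+\|u\|^2\Big)dt+\mathbb E\big\|G^{1/2}\big(x(T)-\widehat F_2\bar x(T)\big)\big\|^2 .$$

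Here $A^\dagger$ generates a $C_0$-semigroup $S$, the operators $M,G\ge0$ are bounded, $\sigma\in H_2$, and $\xi\in L^2(\mathcal F_0;H)$. An equilibrium is an optimal $u$ for which $\bar x=\mathbb Ex$.

A *rule* is a tuple $X=(A,B,D,E,F_1,F_2,\widehat F_1,\widehat F_2)$ of bounded operators, with $D,E,F_2$ taking values in $H_2$. We regard $X$ as one block-diagonal operator.

Let $\mathbb X=\mathcal M^2(H)\oplus L^2(\mathcal F_T;H)$. The bounded operator $\mathcal S:\mathcal M^2(H\oplus H_2)\to\mathbb X$ sends $(h_1,h_2)$ to the process $\int_0^tS(t-r)(h_1\,dr+h_2\,dW)$ together with its terminal value. Put $x^0=(S(\cdot)\xi,S(T)\xi)+\mathcal S(0,\sigma)$. For $(x,x_T)\in\mathbb X$, set

$$\mathbf A(x,x_T)=(Ax,Dx),\qquad \mathbf F(x,x_T)=(F_1x,F_2x),\qquad \mathbf Bu=(Bu,Eu).$$

On $\mathbb X$, let $\mathbf M=M\oplus G$ and $\widehat{\mathbf F}=\widehat F_1\oplus\widehat F_2$, and let $\mathbf E$ be the expectation. The usual Picard argument shows that $I-\mathcal S\mathbf A$ is invertible, with a bound depending only on $T$, $\sup_{t\le T}\|S(t)\|$ and $\|X\|$.

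The agent's cost is strictly convex, so its first-order condition characterizes the best response. Equilibria therefore correspond exactly to solutions $(x,u,p)\in\mathbb X\oplus\mathcal M^2(U)\oplus\mathbb X$ of

$$L(X)\begin{pmatrix}x\\u\\p\end{pmatrix}:=\begin{pmatrix}x-\mathcal S(\mathbf Ax+\mathbf Bu+\mathbf F\mathbf Ex)\\ u+\mathbf B^*\mathcal S^*p\\ p-\mathbf A^*\mathcal S^*p-\mathbf M(x-\widehat{\mathbf F}\mathbf Ex)\end{pmatrix}=\begin{pmatrix}x^0\\0\\0\end{pmatrix}.\tag{2.1}$$

We call $X$ *$\kappa$-stable* if $L(X)$ is invertible and $\|L(X)^{-1}\|\le\kappa$. We then write $\mathfrak R(X)\in\mathcal M^2(U)$ for the unique equilibrium strategy. Finally, set $c_0=10\|\mathcal S\|+\|\mathbf M\|$.

### 2.2 Nonlinear MFGs

Here the filtration is the augmented one generated by $\xi$ and $W$. The uncontrolled state $x$ is any adapted process, for instance the mild solution of $dx=(A^\dagger x+b^\dagger(t,x))dt+\sigma(t,x)dW$. For a progressive process $Z$, put

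$$\|Z\|_{\rm bmo}^2=\sup_\tau\Big\|\mathbb E\Big[\int_\tau^T|Z|^2dt\,\Big|\,\mathcal F_\tau\Big]\Big\|_\infty,$$

where $\tau$ ranges over stopping times.

A rule is a triple $X=(b,B,f)$. The processes $b$ and $B$ are bounded and (strongly) progressive, with values in $V$ and $\mathcal L(U,V)$. The variable $f\in L^\infty(\mathcal F_T)$ is the cost of a path. The norm of $X$ is the largest of the three supremum norms.

A control $u$ of finite bmo norm produces the law $\mathbb P^u=\mathcal E(\int\langle b+Bu,dW\rangle)_T\,\mathbb P$, where $\mathcal E$ is the stochastic exponential. In the example above, this adds the drift $\sigma(b+Bu)$. Against a population with density $m\in L^1(\mathbb P)$, the agent minimizes

$$\mathbb E^{u}\Big[\tfrac12\int_0^T|u|^2dt+f+\Phi(m)\Big].$$

An equilibrium is an optimal $u$ with $m=d\mathbb P^u/d\mathbb P$. We again denote it by $\mathfrak R(X)\in\mathcal M^2(U)$.

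**Assumption 2.1 (Analytic Monotone Coupling).** The map $\Phi$ sends probability densities to real elements of $L^\infty$, and
$$\mathbb E[(\Phi(m)-\Phi(m'))(m-m')]\ge0 .$$
For some $R\ge1$, it extends holomorphically to the complex $L^1$-neighbourhood of radius $1/R$ of the densities, and is bounded there by $R$.

An example is $\Phi(m)=\int_0^T\int k(x_t,y)\,m_t(dy)\,dt$, where $m_t$ is the law of $x_t$ under $m\mathbb P$ and $k$ is any bounded measurable positive semidefinite kernel. No smoothness in the state is needed.

### 2.3 Families of Rules and Their Matrix Variance

For a sequence $a=(a_i)$ of operators, or of elements of a C\*-algebra, define

$$\nu(a)^2=\sup_n\max\Big(\Big\|\sum_{i\le n}a_i^*a_i\Big\|,\ \Big\|\sum_{i\le n}a_ia_i^*\Big\|\Big).$$

This $\nu$ is a norm, is invariant under adjoints, and satisfies $\nu((Pa_iQ)_i)\le\|P\|\|Q\|\nu(a)$. Throughout, $0<\nu=\nu(a)<\infty$. Then $X(z)=\sum_iz_ia_i$ converges and $\|X(z)\|\le\nu|z|$. We study the rules $X^\dagger+X(z)$ for $z\in\mathbb B$, where $X^\dagger$ is a reference rule. The rules of Section 2.2 are viewed as block-diagonal multiplication operators.

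**Example 2.2.**

1. *Networks.* Fix a matrix pattern with at most $\Delta$ entries in each row and column. The operators with this pattern and Hilbert–Schmidt norm at most $\rho$ form a family with $\nu\le\rho\sqrt\Delta$. For an infinite pattern it is not compact, even in operator norm.
2. *Potentials and costs.* Take the unit ball of a separable reproducing kernel Hilbert space with $k(y,y)\le1$. An orthonormal basis satisfies $\sum_ih_i(y)^2\le1$. The multiplication operators by these functions, or the costs $h(x_T)$, therefore have $\nu\le1$.
3. *Quadratic costs.* If $|\phi|\le1$, the costs $\int_0^T\langle\phi(x_t),K\phi(x_t)\rangle dt$, with $K$ in the whole Hilbert–Schmidt unit ball, have $\nu\le T$.
4. *Summable cubes.* Let $(e_i)$ be Hilbert–Schmidt orthonormal and $\rho=\sum\rho_i<\infty$. The cube $\{\sum x_ie_i:|x_i|\le\rho_i\}$ lies in the family given by $a_i=\sqrt{\rho\rho_i}\,e_i$, which has $\nu\le\rho$. This includes the exponentially ellipsoidal sets of [1].

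### 2.4 Training Data and the Neural Operator

Let $\mathcal K\subseteq\mathbb B$ be a nonempty Borel set, and let $\Psi$ be a continuous map from $\mathcal K$ to a Hilbert space. We observe i.i.d. pairs $(z_n,Y_n)$ with $z_n\sim\mu$, where $\mu$ is any law on $\mathcal K$. We assume
$$\mathbb E[Y_n|z_n]=\Psi(z_n),\qquad \mathbb E\|Y_n-\Psi(z_n)\|^2\le s^2 .$$
The error of an estimator is $\operatorname{err}(\widehat\Psi)=\big(\mathbb E\int\|\widehat\Psi-\Psi\|^2d\mu\big)^{1/2}$.

With step size $\eta$ and $\Psi_0=0$, define

$$\Psi_n(z)=\Psi_{n-1}(z)+\eta\,\frac{Y_n-\Psi_{n-1}(z_n)}{2-\langle z,z_n\rangle},\qquad \widehat\Psi=\frac1N\sum_{n=0}^{N-1}\Psi_n .\tag{2.2}$$

This is a neural operator with one hidden layer, at most $N$ neurons, and activation $1/(2-t)$. Training takes $O(N^2)$ inner products and vector operations. Remark 5.2 gives a ReLU version.

**Definition 2.3.** The map $\Psi$ is *$(C,\gamma)$-learnable on $\mathcal K$* if the following hold for all $N\ge4$.

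- **(a)** For every $\mu$, exact data and $\eta=\frac12$ give $\operatorname{err}(\widehat\Psi)\le CN^{-\gamma}$.
- **(b)** For every $\mu$, noisy data and $\eta=\frac12N^{-1/2}$ give $\operatorname{err}(\widehat\Psi)\le(C+s)N^{-\gamma/2}$.
- **(c)** There are $z_1,\dots,z_N\in\mathcal K$ for which exact data and $\eta=\frac12$ give $\sup_{\mathcal K}\|\widehat\Psi-\Psi\|\le CN^{-\gamma}$.

## 3. Main Results

**Theorem 3.1 (Stable LQ MFGs Are Learnable Under Every Distribution).** In the setting of Section 2.1, let $\kappa>0$ and $\chi=c_0\kappa\nu$. Let $\mathcal K_\kappa$ be the set of $z\in\mathbb B$ for which $X^\dagger+X(z)$ is $\kappa$-stable, and suppose it is nonempty. Then $z\mapsto\mathfrak R(X^\dagger+X(z))$ is $(C,\gamma)$-learnable on $\mathcal K_\kappa$, with

$$C=1280\,\kappa(1+\chi)\|x^0\|,\qquad \gamma=\begin{cases}1/2,&\chi\le1/4,\\ 1/(2+44\chi),&\chi>1/4.\end{cases}$$

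The set $\mathcal K_\kappa$ may be disconnected, and the reference game need not have an equilibrium. Stability holds in two familiar regimes.

**Proposition 3.2 (Sufficient Conditions for Stability).** Suppose $\|X\|$, $\|\mathbf M\|$ and $\sup_{t\le T}\|S(t)\|$ are at most $R$. Then $X$ is $\kappa$-stable, with $\kappa$ depending only on $R$ and $T$, in either of these cases:

1. $F_1=F_2=0$, and the quadratic forms of $M(I-\widehat F_1)$ and $G(I-\widehat F_2)$ are nonnegative;
2. $T\le T^\star$, for some $T^\star>0$ depending only on $R$.

The next result shows that the loss in the exponent for large $\chi$ is unavoidable.

**Theorem 3.3 (The Rates Are Optimal).** There are absolute constants $c,C>0$ with the following property. For every $N\ge1$ and every learning method, each item below holds for some LQ model and some law $\mu$. The data are exact, $T=1$, and $c_0,\|x^0\|\le C$.

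1. Given $\nu\le1/2$: all rules in the family are $C$-stable, and $\operatorname{err}\ge\nu/(3\sqrt N)$.
2. Given $0<\delta\le1$: $\nu=1$, all rules in the family are $(C/\delta)$-stable, and $\operatorname{err}\ge cN^{-3\delta}/\sqrt{\log(eN)}$.
3. Given $\rho>0$: only $A$ varies, in the Hilbert–Schmidt ball of radius $\rho$, all rules are $\kappa(\rho)$-stable, and $\operatorname{err}\ge c(\rho)>0$.

The same bounds hold for every map with values in an $N$-dimensional subspace, even when the game is known.

Thus the best distribution-free exponent for exact data is $1/2$ for small $\chi$, and is of order $1/\chi$ for large $\chi$.

**Theorem 3.4 (Nonlinear Monotone MFGs Are Learnable Under Every Distribution).** In the setting of Section 2.2, let Assumption 2.1 hold and let $\|X^\dagger\|+\nu\le R$. Every game in the family has a unique equilibrium. There are $C,\delta>0$, depending only on $R$ and $T$, such that $z\mapsto\mathfrak R(X^\dagger+X(z))$ is $(C,\gamma)$-learnable on $\mathbb B$. One can take $\gamma=1/2$ if $\nu\le\delta/8$, and $\gamma=\frac1{10}e^{-2\nu/\delta}$ in general.

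### 3.1 Supporting Results and Proof Strategy

The kernel in (2.2) learns power series whose coefficients are square-summable, with geometric weights. Cauchy's estimates bound Taylor coefficients only as multilinear maps, which is much weaker in infinite dimensions. Matrix variance closes this gap. For LQ games it does so through a resolvent expansion, and in general through Grothendieck's inequality.

**Theorem 3.5 (Holomorphic Maps on C\*-Algebras Are Learnable).** Let $(a_i)$ lie in a C\*-algebra $\mathcal A$. Let $\mathcal G$ be a Hilbert-valued holomorphic map on the open $\delta$-neighbourhood of $X(\mathcal K)$ in $\mathcal A$, with $\|\mathcal G\|\le1$. Put $\Psi=\mathcal G\circ X$.

1. If $\nu\le\delta/8$, then $\Psi$ is $(25,\frac12)$-learnable on $\mathcal K$.
2. If $\mathcal K$ is star-shaped about $0$, then $\Psi$ is $(30e^{2\nu/\delta},\frac1{10}e^{-2\nu/\delta})$-learnable on $\mathcal K$.
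3. Let $\nu\ge4\delta$. For every $N$ and every method, some such problem with $\mathcal K=\mathbb B$ and exact data has $\operatorname{err}\ge cN^{-\exp(-\nu/(2\delta))}$, with $c>0$ absolute.

Part 3 concerns the class of all holomorphic maps. We do not claim that the exponent in Theorem 3.4 is optimal for the nonlinear games themselves.

**Theorem 3.6 (Dimension-Free Holomorphy of Nonlinear Equilibria).** Under Assumption 2.1, each real rule with $\|X\|\le R$ has a unique equilibrium. There are $C,\delta>0$, depending only on $R$ and $T$, such that $\mathfrak R$ extends holomorphically to the complex $\delta$-neighbourhood of these rules and is bounded there by $C$.

Ellipsoids of bounded matrix variance may look like a special choice, but they are nearly forced. For a finite set $\mathcal C\subset\mathcal A$, let $\nu(\mathcal C)$ be the infimum of $\nu(a)$ over sequences with $\mathcal C\subseteq X(\mathbb B)$. Let $d_n^*(\mathcal C)$ be the supremum of the real Kolmogorov $n$-widths of $\Gamma(\mathcal C)$, over linear contractions $\Gamma$ from $\mathcal A$ into Hilbert spaces.

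**Proposition 3.7 (Matrix Variance Is Nearly Necessary).** For every finite $\mathcal C$,

$$\frac1{\sqrt2}\sup_{n\ge0}\sqrt{n+1}\;d_n^*(\mathcal C)\ \le\ \nu(\mathcal C)\ \le\ 8\sum_{n\ge0}\frac{d_n^*(\mathcal C)}{\sqrt{n+1}} .$$

Suppose that rank-$n$ decoders approximate all linear contractions on a set of rules at rate $n^{-1/2}(\log n)^{-2}$. Then the finite subsets of that set have uniformly bounded matrix variance.

### 3.2 Recovering the Monte Carlo Rate

Finitely many large directions affect the constant but not the exponent. Write $\nu_r=\nu((a_i)_{i>r})$.

**Corollary 3.8.** Suppose that $c_0\kappa\nu_r\le1/8$ in Theorem 3.1, or that $\nu_r\le\delta/16$ in Theorem 3.4 or in the setting of Theorem 3.5. Let $J=(1+16\chi)^r$ in the first case and $J=(1+32\nu/\delta)^r$ in the others. Run (2.2) separately on at most $J$ cells, in rescaled coordinates. Then (a)–(c) hold with $\gamma=1/2$, and the constant is $\sqrt J$ times that of the small-variance case.

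If $\nu_r\to0$, the corollary applies however large the family is. This is so in Example 2.2(4). By Dini's theorem, it is also so in Example 2.2(2) for every continuous kernel on a compact space.

## 4. Proofs of Regularity Estimates

### 4.1 An Algebra of Power Series

For a word $\mathbf i=(i_1,\dots,i_k)$, write $z_{\mathbf i}=z_{i_1}\cdots z_{i_k}$. For a formal series $P=\sum_{\mathbf i}z_{\mathbf i}P_{\mathbf i}$ with operator coefficients, put

$$[P]=\sum_{k\ge0}2^{k/2}\Big\|\sum_{|\mathbf i|=k}P_{\mathbf i}^*P_{\mathbf i}\Big\|^{1/2}.$$

Vector coefficients are treated as operators defined on the scalars. Series are multiplied by concatenating words. For words of two fixed lengths,

$$\sum_{\mathbf i,\mathbf j}\|P_{\mathbf i}Q_{\mathbf j}v\|^2\le\Big\|\sum P_{\mathbf i}^*P_{\mathbf i}\Big\|\,\Big\|\sum Q_{\mathbf j}^*Q_{\mathbf j}\Big\|\,\|v\|^2 .$$

Hence $[\,\cdot\,]$ is a complete norm with $[PQ]\le[P][Q]$. Evaluation at $z\in\mathbb B$ is multiplicative, and $\|P(z)\|\le[P]$ by Cauchy–Schwarz.

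**Definition 4.1.** The map $\Psi$ is *$(C,\beta)$-regular on $\mathcal K$* if, for each $\varepsilon\in(0,1]$, some series $P$ satisfies
$$\sup_{\mathcal K}\|\Psi-P\|\le C\varepsilon,\qquad [P]\le C\varepsilon^{-\beta}.$$

For real $\Psi$ we may construct a complex $P$ and take real parts.

### 4.2 LQ Games

**Lemma 4.2.** The map in Theorem 3.1 is $(256\kappa(1+\chi)\|x^0\|,\beta)$-regular on $\mathcal K_\kappa$, with $\beta=0$ if $\chi\le1/4$ and $\beta=22\chi$ otherwise.

*Proof.* By (2.1), $L(z):=L(X^\dagger+X(z))$ has the form $L_0+\Lambda(z)$, with $\Lambda(z)=\sum z_i\Lambda_i$. Each $\Lambda_i$ is a signed sum of the six blocks

$$\mathcal S\mathbf A_i,\quad\mathcal S\mathbf B_i,\quad\mathcal S\mathbf F_i\mathbf E,\quad\mathbf B_i^*\mathcal S^*,\quad\mathbf A_i^*\mathcal S^*,\quad\mathbf M\widehat{\mathbf F}_i\mathbf E .$$

The first five sequences have $\nu$-norm at most $2\|\mathcal S\|\nu$, and the last at most $\|\mathbf M\|\nu$. So $\nu((\Lambda_i))\le c_0\nu$. It suffices to approximate $L(z)^{-1}$.

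**Step 1: Small variance.** Let $\chi\le1/4$. Comparing $L_0$ with $L(z)$ at one point of $\mathcal K_\kappa$ gives $\|L_0^{-1}\|\le4\kappa/3$. Then $[L_0^{-1}\Lambda]\le\sqrt2/3<1/2$. The Neumann series represents $L^{-1}$ exactly, with $[L^{-1}]\le3\kappa$.

**Step 2: Moving off the real axis.** Now let $\chi>1/4$, and complexify. For real $z$, the operator

$$\widehat L(z)=\begin{pmatrix}0&L(z)\\L(z)^*&0\end{pmatrix}=\widehat L_0+\widehat\Lambda(z)$$

is self-adjoint. Since $\sum\widehat\Lambda_i^2=\sum\Lambda_i\Lambda_i^*\oplus\sum\Lambda_i^*\Lambda_i$, we have $[\widehat\Lambda]\le\sqrt2c_0\nu$.

Put $\tau=4c_0\nu$. Self-adjointness gives $\|(\widehat L_0\pm i\tau)^{-1}\|\le1/\tau$. By the Neumann series, $R_\pm=(\widehat L\pm i\tau)^{-1}$ satisfies $[R_\pm]\le2/\tau$. Thus

$$Q=\tau^2R_+R_-=\tau^2(\widehat L^2+\tau^2)^{-1}\quad\text{satisfies}\quad[Q]\le4 .$$

Let $\alpha=(1+16\chi^2)^{-1}<1/2$. For $z\in\mathcal K_\kappa$ we have $\widehat L(z)^2\ge\kappa^{-2}$. At such points, $0\le Q\le1-\alpha$ and

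$$\widehat L^{-1}=\tfrac12(R_++R_-)(I-Q)^{-1}.\tag{4.1}$$

**Step 3: Chebyshev expansion.** Put $\Xi=2Q/(1-\alpha)-I$. Then $[\Xi]\le17$, and $\Xi(z)$ is a self-adjoint contraction on $\mathcal K_\kappa$. Let
$$t=\frac{1-\sqrt\alpha}{1+\sqrt\alpha}\le e^{-2\sqrt\alpha}.$$
The Chebyshev polynomials of the second kind satisfy $\sum_l\mathsf U_l(y)t^l=(1-2ty+t^2)^{-1}$. On $\mathcal K_\kappa$ this gives

$$(I-Q)^{-1}=\frac4{(1+\sqrt\alpha)^2}\sum_{l\ge0}t^l\,\mathsf U_l(\Xi).$$

There $\|\mathsf U_l(\Xi)\|\le l+1$, and

$$\sum_{l\ge m}(l+1)t^l\le t^{m/2}(1-\sqrt t)^{-2}\le4\alpha^{-1}e^{-m\sqrt\alpha}.$$

The recursion $\mathsf U_{l+1}(y)=2y\mathsf U_l(y)-\mathsf U_{l-1}(y)$ gives $[\mathsf U_l(\Xi)]\le35^l$.

Keep the terms with $l<m=\lceil6\chi\log(1/\varepsilon)\rceil$ and insert them in (4.1). Use $\alpha^{-1}\le32\chi^2$ and $2/\tau=\kappa/(2\chi)$. The resulting series has norm at most $9\kappa\varepsilon^{-22\chi}$, and is within $256\kappa\chi\varepsilon$ of $\widehat L^{-1}$ on $\mathcal K_\kappa$. Since $L^{-1}$ is a block of $\widehat L^{-1}$, the lemma follows. ∎

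*Proof of Proposition 3.2.* In case 1, eliminate $x$ and $p$ from (2.1), with an arbitrary right-hand side, using $(I-\mathcal S\mathbf A)^{-1}$. The operator left acting on $u$ is

$$I+\mathcal T^*\mathbf M(I-\widehat{\mathbf F}\mathbf E)\mathcal T,\qquad\mathcal T=(I-\mathcal S\mathbf A)^{-1}\mathcal S\mathbf B .$$

Splitting $x=(x-\mathbf Ex)+\mathbf Ex$ shows that $\mathbf M(I-\widehat{\mathbf F}\mathbf E)$ has a nonnegative quadratic form. By Lax–Milgram, the operator above has an inverse of norm at most one.

In case 2, let $L^{(0)}$ be the operator with $\mathbf F=\widehat{\mathbf F}=0$. Case 1 bounds its inverse uniformly for $T\le1$. We have $L=L^{(0)}+\mathcal J\pi$, where

$$\pi(x,u,p)=\mathbf Ex,\qquad\mathcal Jg=(-\mathcal S\mathbf Fg,\,0,\,\mathbf M\widehat{\mathbf F}g).$$

If $(x,u,p)=(L^{(0)})^{-1}\mathcal Jg$, then $\mathbf Ex=\mathbf E\mathcal S(\mathbf Ax+\mathbf Bu-\mathbf Fg)$. Expectation removes the stochastic integral, so $\|\mathbf E\mathcal S\|=O(\sqrt T)$. Hence $\|\pi(L^{(0)})^{-1}\mathcal J\|\le1/2$ for small $T$, and the Woodbury identity bounds $L^{-1}$. ∎

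### 4.3 Holomorphic Maps

We use the noncommutative little Grothendieck inequality in Haagerup's form [17, Appendix]. *If $\Gamma$ is a bounded linear map from a C\*-algebra to a Hilbert space, there are states $\phi,\psi$ such that*

$$\|\Gamma b\|^2\le\|\Gamma\|^2\big(\phi(b^*b)+\psi(bb^*)\big)\quad\text{for all }b .$$

**Lemma 4.3.** Every bounded $k$-linear map $\Gamma$ from $\mathcal A^k$ to a Hilbert space satisfies

$$\sum_{|\mathbf i|=k}\|\Gamma(a_{i_1},\dots,a_{i_k})\|^2\le(2\nu^2)^k\|\Gamma\|^2 .$$

*Proof.* For $k=1$, sum the inequality above over $b=a_i$. For $k>1$, consider the linear map
$$b\mapsto\big(\Gamma(a_{i_1},\dots,a_{i_{k-1}},b)\big)_{i_1,\dots,i_{k-1}}.$$
By induction it takes values in a Hilbert direct sum and has squared norm at most $(2\nu^2)^{k-1}\|\Gamma\|^2$. Apply the case $k=1$ to it. ∎

**Lemma 4.4.** In Theorem 3.5, $\Psi$ is $(5,0)$-regular in case 1 and $(6e^{2\nu/\delta},4e^{2\nu/\delta})$-regular in case 2.

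*Proof.* Suppose $\mathcal G$ is holomorphic and bounded by one on the ball of radius $\rho$ about $0$. By Cauchy's estimate and polarization, its symmetric Taylor coefficients satisfy $\|\Gamma_k\|\le(e/\rho)^k$. By Lemma 4.3, the series $P_k(z)=\Gamma_k(X(z),\dots,X(z))$ satisfies

$$[P_k]\le(2e\nu/\rho)^k.\tag{4.2}$$

In case 1 we may take $\rho=\delta-\nu\ge7\nu$. Then $\Psi=\sum_kP_k$ and $\sum_k[P_k]\le5$.

In case 2 take $\rho=\delta$. For $z\in\mathcal K$, the function $t\mapsto\mathcal G(tX(z))$ is holomorphic and bounded by one within distance $\delta/\nu$ of $[0,1]$. Put

$$\lambda=\frac\delta{2\nu},\qquad q=1-e^{-1-1/\lambda},\qquad h(w)=-\lambda\log(1-qw).$$

On the unit disc, $|\operatorname{Im}h|\le\pi\lambda/2$ and $-\lambda\le\operatorname{Re}h\le1+\lambda$. So $h$ stays at distance less than $2\lambda=\delta/\nu$ from $[0,1]$. Also $h(w_0)=1$ at $w_0=(1-e^{-1/\lambda})/q$, and

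$$1-w_0\ge\vartheta:=\tfrac12e^{-2\nu/\delta}.$$

Expand $\mathcal G(h(w)X(z))=\sum_lb_l(z)w^l$. Cauchy's estimate gives $\|b_l(z)\|\le1$ on $\mathcal K$. Moreover $b_l=\sum_{k\le l}h_{k,l}P_k$, where $h_{k,l}\ge0$ is the coefficient of $w^l$ in $h^k$. By (4.2),

$$\sum_l[b_l]\,6^{-l}\le\sum_k\Big(\frac{e\,h(1/6)}\lambda\Big)^k\le\sum_k\big(e\log\tfrac65\big)^k\le2 .$$

Take $P=\sum_{l<m}w_0^lb_l$ with $m=\lceil\vartheta^{-1}\log(1/\varepsilon)\rceil$. Then $\sup_{\mathcal K}\|\Psi-P\|\le\varepsilon/\vartheta$ and $[P]\le6^m\le6\varepsilon^{-2/\vartheta}$. ∎

### 4.4 Nonlinear Games: Proof of Theorem 3.6

We use the following facts from [22, Chapters 2 and 3].

- If $\theta$ is real and $\|\theta\|_{\rm bmo}\le K$, then $\mathbb Q=\mathcal E(\int\langle\theta,dW\rangle)_T\,\mathbb P$ is an equivalent probability measure. The bmo norms under $\mathbb P$ and $\mathbb Q$ are equivalent, with constants depending only on $K$.
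- If $\|Z\|_{\rm bmo}<1$, then $\mathbb E\exp\int_0^T|Z|^2dt\le(1-\|Z\|_{\rm bmo}^2)^{-1}$.

These are statements about scalar continuous martingales, so no dimension enters. Martingale representation holds under $\mathbb Q$ with respect to $W^{\mathbb Q}=W-\int\theta\,dt$. Below, "uniform" means depending only on $R$ and $T$. Pairings and transposes are extended complex-bilinearly.

**Step 1: A priori bounds for one agent.** For a real rule with $\|X\|\le2R$, consider

$$Y_t=f+\int_t^T\mathsf h(X,Z)\,dr-\int_t^T\langle Z,dW\rangle,\qquad\mathsf h(X,Z)=\langle b,Z\rangle-\tfrac12\langle B^\top Z,B^\top Z\rangle.\tag{4.3}$$

We seek real solutions with $Y$ bounded and $\|Z\|_{\rm bmo}<\infty$.

Any such $Y$ is a martingale under the measure with kernel $b-\frac12BB^\top Z$. Hence $|Y|\le\|f\|_\infty$. Under the measure with kernel $b$, the drift of $Y$ is nonnegative. Itô's formula for $(Y+\|f\|_\infty)^2$ then bounds the bmo norm of $Z$ under that measure by $2\|f\|_\infty$. So $\|Z\|_{\rm bmo}$ is uniformly bounded.

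The difference of two solutions vanishes at $T$ and is a bounded martingale under the kernel $b-\frac12BB^\top(Z+Z')$. Solutions are therefore unique.

For every admissible $u$, equation (4.3) gives

$$\mathbb E^u\Big[f+\tfrac12\int_0^T|u|^2dt\Big]=\mathbb EY_0+\tfrac12\mathbb E^u\int_0^T|u+B^\top Z|^2dt.\tag{4.4}$$

The unique optimal control is thus $u=-B^\top Z$. Its law $\mathbb Q$ has kernel $\theta=b-BB^\top Z$, and we write $m(X)=d\mathbb Q/d\mathbb P$.

**Step 2: Existence and holomorphy for one agent.** Fix a real solution. For a complex increment $X'=(b',B',f')$,

$$\mathsf h(X+X',Z+\zeta)-\mathsf h(X,Z)=\langle\theta,\zeta\rangle+\mathsf r(X',\zeta).$$

Every monomial of the polynomial $\mathsf r$ contains a factor from $X'$ or two factors $\zeta$. Give scalar processes the norm $\sup_\tau\|\mathbb E^{\mathbb Q}[\int_\tau^T|\mathsf r|\,dt\,|\,\mathcal F_\tau]\|_\infty$. By Cauchy–Schwarz, $\mathsf r$ is a continuous polynomial into this space, with uniformly bounded coefficients.

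Given $\psi\in L^\infty$ and such a process $\mathsf r$, put $y_t=\mathbb E^{\mathbb Q}[\psi+\int_t^T\mathsf r\,|\,\mathcal F_t]$. Let $\mathcal Z(\psi,\mathsf r)$ be the integrand of its martingale part. Then $|y|\le\|\psi\|+\|\mathsf r\|$, and Itô's formula for $|y|^2$ gives
$$\|\mathcal Z(\psi,\mathsf r)\|_{{\rm bmo}(\mathbb Q)}\le2(\|\psi\|+\|\mathsf r\|).$$

A fixed point of

$$\zeta=\mathcal Z\big(f',\mathsf r(X',\zeta)\big)\tag{4.5}$$

yields a solution of (4.3) at $X+X'$. For $X'$ in a ball of uniform radius, the right side is a $\frac12$-contraction of a small uniform ball into itself. The fixed point is a uniform limit of polynomials in $X'$. It is therefore holomorphic, and it is real for real $X'$. Starting at $X=0$, finitely many steps along a segment now solve (4.3) for every real rule with $\|X\|\le2R$.

Let $\theta'$ be the increment of $\theta$. It is holomorphic in $X'$ and has bmo norm $O(\|X'\|)$. We have $m(X+X')=m(X)\,\mathcal E(\int\langle\theta',dW^{\mathbb Q}\rangle)_T$. Cauchy–Schwarz against $\mathcal E(4\int\langle\operatorname{Re}\theta',dW^{\mathbb Q}\rangle)_T^{1/2}$ gives

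$$\mathbb E^{\mathbb Q}\Big|\mathcal E\Big(\int\langle\theta',dW^{\mathbb Q}\rangle\Big)_T\Big|^2\le\Big(\mathbb E^{\mathbb Q}\exp\Big(6\int_0^T|\theta'|^2dt\Big)\Big)^{1/2}\le\sqrt2$$

whenever $\|\theta'\|^2_{{\rm bmo}(\mathbb Q)}\le1/12$. The exponential is pathwise holomorphic along complex lines in $\theta'$. Together with this bound, that makes it holomorphic into $L^2(\mathbb Q)$. So $m$ is holomorphic and uniformly bounded in $L^1(\mathbb P)$ on a ball of uniform radius.

**Step 3: Factoring the response to the cost.** Define

$$\mathsf S\psi=B^\top\mathcal Z(\psi,0)\in\mathcal M^2(\mathbb Q;U),\qquad\mathsf S'v=m\int_0^T\langle Bv,dW^{\mathbb Q}\rangle\in L^1(\mathbb P).$$

Both operators are uniformly bounded. The Itô isometry gives $\mathbb E[\psi\,\mathsf S'v]=\langle\mathsf S\psi,v\rangle$. Differentiating (4.5) and the exponential in the direction $f'=\psi$ gives

$$D_fm=-\mathsf S'\mathsf S.$$

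**Step 4: The consistency equation.** Equilibria correspond to real solutions $g\in L^\infty$ of

$$g-f-\Phi\big(m(b,B,g)\big)=0.\tag{4.6}$$

If $\|X\|\le R$, every solution satisfies $\|g\|_\infty\le2R$.

Let $g,\tilde g$ be two solutions, with controls $u,\tilde u$ and densities $m,\tilde m$. Applying (4.4) to both costs and adding gives

$$\mathbb E[(g-\tilde g)(m-\tilde m)]=-\tfrac12(\mathbb E^u+\mathbb E^{\tilde u})\int_0^T|u-\tilde u|^2dt .$$

The left side is nonnegative by monotonicity. So $u=\tilde u$, and hence $g=\tilde g$. This argument applies to every real rule.

At a solution, the derivative of (4.6) in $g$ is $I+\Phi'\mathsf S'\mathsf S$, where $\Phi'=D\Phi(m)$ has norm at most $R^2$. Apply monotonicity along the curve $\epsilon\mapsto m(b,B,g+\epsilon\psi)$, divide by $\epsilon^2$, and let $\epsilon\to0$. This gives

$$\langle\mathsf S\Phi'\mathsf S'v,v\rangle\ge0\qquad\text{for }v=\mathsf S\psi,\ \psi\text{ real}.$$

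By Lax–Milgram, $I+\mathsf S\Phi'\mathsf S'$ has an inverse of norm at most one on the closure of the range of $\mathsf S$. Therefore

$$(I+\Phi'\mathsf S'\mathsf S)^{-1}=I-\Phi'\mathsf S'(I+\mathsf S\Phi'\mathsf S')^{-1}\mathsf S$$

is uniformly bounded on $L^\infty$.

**Step 5: Conclusion.** By Step 2, the left side of (4.6) is holomorphic and uniformly bounded on a uniform ball about each solution. By Step 4 and Cauchy's estimates, the implicit function theorem applies with a uniform radius. It gives real solutions for real data.

At $X=0$, the solution is $g=\Phi(1)$. Continuation along segments gives existence for all $\|X\|\le R$. It also gives uniformly bounded holomorphic extensions of $u=-B^\top Z$ to balls of a uniform radius $\delta$ about these rules.

Two such balls meet in a convex set invariant under conjugation. The extensions agree at its real points by uniqueness, and hence agree throughout it. They define the required extension. ∎

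## 5. Proofs of Sample-Complexity Estimates

### 5.1 Upper Bounds

**Proposition 5.1.** A $(C,\beta)$-regular map is $(5C,\gamma)$-learnable, with $\gamma=1/(2+2\beta)$.

*Proof.* Let $\varphi(z)=\bigoplus_k2^{-(k+1)/2}z^{\otimes k}$. Then $\langle\varphi(z),\varphi(z')\rangle=1/(2-\langle z,z'\rangle)$, and $|\varphi|\le1$ on $\mathbb B$. A series $P$ with vector coefficients equals $\Theta\varphi$ for an operator with $\|\Theta\|_{\rm HS}^2\le2[P]^2$.

Put $r_n=Y_n-\Psi_{n-1}(z_n)$ and $\rho_n=Y_n-P(z_n)$. By (2.2), $\Psi_n=\Theta_n\varphi$ with $\Theta_n=\Theta_{n-1}+\eta\,r_n\otimes\varphi(z_n)$. Using real inner products,

$$\|\Theta_n-\Theta\|_{\rm HS}^2-\|\Theta_{n-1}-\Theta\|_{\rm HS}^2\le2\eta\langle r_n,\rho_n-r_n\rangle+\eta^2\|r_n\|^2\le\eta\|\rho_n\|^2-\eta(1-\eta)\|r_n\|^2 .$$

Summing gives, for any data,

$$\frac{1-\eta}N\sum_{n\le N}\|r_n\|^2\le\frac{2[P]^2}{\eta N}+\frac1N\sum_{n\le N}\|\rho_n\|^2.\tag{5.1}$$

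Choose $P$ from Definition 4.1 with $\varepsilon=(\eta N)^{-\gamma}\le1$. Let $s_0^2\le s^2$ be the noise variance. Then
$$\mathbb E\|r_n\|^2=\operatorname{err}(\Psi_{n-1})^2+s_0^2,\qquad \mathbb E\|\rho_n\|^2\le C^2\varepsilon^2+s_0^2 .$$
Since $\eta\le1/2$, convexity and (5.1) give

$$\operatorname{err}(\widehat\Psi)^2\le6C^2(\eta N)^{-2\gamma}+2\eta s^2 .$$

This proves (a) and (b).

For exact data and $\eta=1/2$, inequality (5.1) gives

$$\frac1N\sum_n\|r_n\|^2\le12C^2N^{-2\gamma}.\tag{5.2}$$

Choose each $z_n$ so that $\|r_n\|^2\ge\frac12\sup_{\mathcal K}\|\Psi-\Psi_{n-1}\|^2$. By convexity, $\sup_{\mathcal K}\|\Psi-\widehat\Psi\|^2\le24C^2N^{-2\gamma}$. This proves (c). ∎

**Remark 5.2 (ReLU Networks).** We have $\widehat\Psi(z)=\sum_nc_n/(2-\langle z,z_n\rangle)$ with $\|c_n\|\le\eta\|r_n\|$. Piecewise linear interpolation of $1/(2-t)$ on $\lceil\sqrt N\rceil$ equal subintervals of $[-1,1]$ has error at most $1/N$. For exact data and $\eta=\frac12$, (5.2) shows that this changes $\widehat\Psi$ by at most $2CN^{-\gamma}$. The result is an encoder–ReLU–decoder operator, as in [1], with $O(N^{3/2})$ neurons. Its encoder and decoder have rank at most $N$.

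*Proofs of Theorems 3.1, 3.4 and 3.5(1, 2).* Theorem 3.1 follows from Lemma 4.2 and Proposition 5.1. Theorem 3.5(1, 2) follows from Lemma 4.4 and Proposition 5.1.

For Theorem 3.4, view each of $b$, $B$ and $f$ as a block in a C\*-algebra of bounded measurable operator fields. The complex rules then form a subspace of the direct sum of these three algebras, with a contractive projection $\Pi$ onto it. By Theorem 3.6, Theorem 3.5 applies to $C^{-1}\mathfrak R(X^\dagger+\Pi(\cdot))$ with $\mathcal K=\mathbb B$. ∎

*Proof of Corollary 3.8.* Put $\vartheta=1/(8\chi)$ in the LQ case and $\vartheta=\delta/(16\nu)$ otherwise. Write $z=(z',z'')$ with $z'\in\mathbb R^r$. Partition the unit ball of $\mathbb R^r$ into at most $J=(1+2/\vartheta)^r$ Borel cells, each within distance $\vartheta$ of a centre $c_j$. On cell $j$, use the coordinates

$$w=2^{-1/2}\big((z'-c_j)/\vartheta,\ z''\big)\in\mathbb B .$$

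In these coordinates the rules form a translated family with matrix variance at most $2\vartheta^2\nu^2+2\nu_r^2$. The small-variance case of Lemma 4.2 or Lemma 4.4 therefore applies on every cell that meets the domain.

Place $\varphi(w)$ in the $j$-th summand of a direct sum over cells. The target is linear in this feature map, with Hilbert–Schmidt norm larger by a factor of at most $\sqrt J$. The proof of Proposition 5.1 applies unchanged. ∎

### 5.2 Lower Bounds

**Lemma 5.3.** Let $\Psi$ take values in a finite-dimensional real Hilbert space. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\int\Psi\otimes\Psi\,d\mu$, and put $w_N^2=\sum_{j>N}\lambda_j$. Every map with values in an $N$-dimensional subspace has error at least $w_N$. Every method using $N$ exact samples has error at least $w_N$ on $O\Psi$, for some orthogonal $O$.

*Proof.* The first claim is the optimality of principal components. For the second, draw $O$ from Haar measure and condition on the inputs. Let $\mathcal V$ be the span of the $\Psi(z_n)$. Let $O_1$ equal $I$ on $\mathcal V$ and $-I$ on $\mathcal V^\perp$. Then $OO_1$ has the same law as $O$ and produces the same data.

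At $z$, the two targets are at distance $2\operatorname{dist}(\Psi(z),\mathcal V)$. The average squared error is therefore at least $\int\operatorname{dist}(\Psi,\mathcal V)^2d\mu\ge w_N^2$. ∎

*Proof of Theorem 3.3.* Take $T=1$, $U=H$ finite-dimensional, $B=G=I$, and a deterministic unit vector $\xi$. All other coefficients vanish unless specified. Replacing $B$ by $O^*$ turns the equilibrium $u$ into $Ou$ and preserves stability. By Lemma 5.3, it remains to bound $w_N$ from below.

For items 1 and 2, let $\widehat F_2=2I-K$, with $K$ invertible and $\|K\|\le2$. The equilibrium conditions are $u=(I-K)x(1)$ and $x(1)=\xi+u$. So the equilibrium is the constant

$$u=K^{-1}\xi-\xi .$$

To check stability, write $L=L^{(0)}+\iota\widehat F_2\pi$. Here $\pi$ extracts $\mathbb Ex_T$, and $\iota$ inserts a constant into the terminal component of the third row of (2.1). Solving $u=-(x_T+h)$ and $x_T=u$ gives $\pi(L^{(0)})^{-1}\iota=-I/2$. Thus
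$$I+\pi(L^{(0)})^{-1}\iota\widehat F_2=K/2 .$$
Proposition 3.2 and the Woodbury identity give $\|L^{-1}\|\le C(1+\|K^{-1}\|)$.

**Item 1.** Take $H=\mathbb R^n$ with $n=2N$, $K=I+\nu\operatorname{diag}(z)$ and $\xi=n^{-1/2}(1,\dots,1)$. Let $\mu$ be uniform on the coordinate vectors. At $z=e_j$, the equilibrium is $-\frac\nu{1+\nu}n^{-1/2}e_j$. Hence $w_N\ge\nu/(3\sqrt N)$.

**Item 2.** Let $d$ be the least multiple of $4$ with $2^{d/2}\ge2N$, so that $d\le3\log N+6$. Take $H=L^2(\{\pm1\}^d;\mathbb C)$ with the uniform probability measure, viewed as a real space, and $\xi=1$. Let $K$ be multiplication by

$$i\delta+d^{-1/2}\sum_{j\le d}z_j\omega_j .$$

Then $\nu=1$, and $\|K^{-1}\|\le1/\delta$ on $\mathbb B$. Let $\mu$ be the law of $\zeta/\sqrt d$, with $\zeta$ uniform on the cube. The imaginary part of the equilibrium is $-h(\zeta_1\omega_1,\dots,\zeta_d\omega_d)$, where

$$h(\omega)=\frac\delta{\delta^2+(\sum_j\omega_j/d)^2}=\int_0^\infty e^{-\delta\lambda}\cos\Big(\frac\lambda d\sum_j\omega_j\Big)d\lambda .$$

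Taking the imaginary part is an orthogonal projection, so it cannot increase $w_N$. The second-moment operator of this part is diagonal in the Walsh basis, with eigenvalues $\widehat h(I)^2$ for $I\subseteq\{1,\dots,d\}$. For $|I|=d/2$, which is even,

$$|\widehat h(I)|=2^{-d/2}\int_0^\infty e^{-\delta\lambda}\sin^{d/2}(2\lambda/d)\,d\lambda\ \ge\ \tfrac34\,2^{-d/2}e^{-\delta d}.$$

For the inequality, restrict to $\pi d/4-1\le\lambda\le\pi d/4$. There the sine power is at least $(1-2/d^2)^{d/2}\ge3/4$.

There are $\binom d{d/2}\ge\max(2N,2^d/(d+1))$ such sets $I$. Hence $w_N^2\ge e^{-2\delta d}/(4(d+1))$, which proves item 2.

**Item 3.** Take $H=\mathbb R^{1+2N}$ and $\xi=e_0$. Let $\mu$ be uniform on the rules $A=\rho\,e_je_0^\top$, for $1\le j\le2N$. Proposition 3.2 gives stability on the whole ball.

The optimal control is $u=-p$, where $-\dot p=A^\top p$ and $p(1)=x(1)$. Its $e_0$-component does not depend on $j$. Its remaining part is $-c_\rho e_j$, where $c_\rho$ is constant in time and independent of $j$ and $N$.

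If $c_\rho=0$, then $x_0(t)=1-t/2$ and $c_\rho=x_j(1)=3\rho/4$, a contradiction. Apply Lemma 5.3 on $e_0^\perp$, with $O$ fixing $e_0$. It gives $w_N=|c_\rho|/\sqrt2>0$. ∎

*Proof of Theorem 3.5(3).* Rescale so that $\nu=1$ and $\delta\le1/4$. Take $\mathcal A=\mathbb C^n$ with the supremum norm, $n=2N$, and $a_j=e_j$. Put

$$\vartheta=e^{-1/(2\delta)},\qquad\phi(t)=\exp\big(-\vartheta\,e^{(1-t)/\delta}\log n\big).$$

Since $\cos1>1/2$, we have $|\phi|\le1$ on the strip $|\operatorname{Im}t|<\delta$. If also $\operatorname{Re}t\le1/2$, then $|\phi(t)|^2\le1/n$.

A point within $\delta$ of $X(\mathbb B)$ has at most $16$ coordinates with real part above $1/2$. So $\mathcal G(b)=\frac16(\phi(b_j)-\phi(0))_j$ has Euclidean norm at most $(\sqrt{17}+1)/6<1$ there. Finally,
$$\mathcal G(e_j)=\tfrac16\big(n^{-\vartheta}-n^{-1/\vartheta}\big)e_j$$
has norm at least $n^{-\vartheta}/12$. Apply Lemma 5.3 with $\mu$ uniform on the $e_j$. ∎

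### 5.3 Proof of Proposition 3.7

For a contraction $\Gamma$, Lemma 4.3 shows that $z\mapsto\Gamma X(z)$ has Hilbert–Schmidt norm at most $\sqrt2\nu$. Its $(n+1)$-st singular value is thus at most $\sqrt2\nu/\sqrt{n+1}$. This gives the first inequality.

The second adapts the trace-norm duality for the factorization norm $\gamma_2$ (see [26]). Let $\mathcal C=\{x_1,\dots,x_m\}$ and $\Sigma=\sum_nd_n^*/\sqrt{n+1}$, which we may assume is positive.

Let $\mathcal Q$ be the compact convex set of matrices

$$Q_{jk}=\tfrac12\operatorname{Re}\big(\phi(x_k^*x_j)+\psi(x_jx_k^*)\big),$$

where $\phi,\psi$ are positive functionals of norm at most one. Each $Q$ is the real Gram matrix of the image of $\mathcal C$ under a contraction. Let $D$ range over nonnegative diagonal matrices of trace one.

The eigenvalues of $D^{1/2}QD^{1/2}$ satisfy $\sum_{j>n}\lambda_j\le(d_n^*)^2$. So $\lambda_{2n+2}\le\lambda_{2n+1}\le(d_n^*)^2/(n+1)$, and $\sum_j\sqrt{\lambda_j}\le2\Sigma$. Moreover,

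$$\inf_{K\succ0}\big(\operatorname{tr}DK+\operatorname{tr}K^{-1}Q\big)\le2\sum_j\sqrt{\lambda_j}\le4\Sigma .$$

To see the first bound for invertible $D$ and $Q$, take $K=D^{-1/2}(D^{1/2}QD^{1/2})^{1/2}D^{-1/2}$. In general, add $\epsilon I$ to both matrices and let $\epsilon\to0$.

The objective is convex in $K$ and affine in $(D,Q)$. By the minimax theorem, a single $K\succ0$ satisfies

$$\max_jK_{jj}+\max_{Q\in\mathcal Q}\operatorname{tr}K^{-1}Q\le5\Sigma .$$

Put $z_j=(5\Sigma)^{-1/2}K^{1/2}e_j$ and $a_i=(5\Sigma)^{1/2}\sum_j(K^{-1/2})_{ij}x_j$. Then $z_j\in\mathbb B$ and $X(z_j)=x_j$. For all $\phi$ and $\psi$,

$$\phi\Big(\sum_i a_i^*a_i\Big)+\psi\Big(\sum_i a_ia_i^*\Big)=10\Sigma\operatorname{tr}K^{-1}Q\le50\Sigma^2 .$$

Hence $\nu(a)\le8\Sigma$. ∎
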